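# THE SHARP PRICE OF SHARING A ROTARY SPECTRUM: FIXED LENGTHS, SPECTRAL MENUS, AND DIMENSION-FREE REUSE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A rotary spectrum that serves many retrieval tasks can need far more query–key norm than one designed for a single task. Anonymous (2027) proved that a spectrum frozen across all lengths needs exactly $m+1$ rotation blocks to stay within a constant factor of an $m$-block task-specific design. We strengthen both halves of that theorem. First, the obstruction is already present at a single length. The best $m$-block spectrum designed for length $n$ loses a factor $\Theta_m(n^{2/[m(3m+1)]})$ at its worst address. If each address may choose among $J$ spectra, the loss is $\Theta_m(n^{2/[m((2J+1)m+1)]})$, so replacing the extra block takes order $\log n$ spectra. We also find the exact exponent for every smaller block count. These results answer two questions left open in that work, on same-dimensional finite-horizon reuse and on the minimum dimension under length adaptation. Second, $m+1$ frozen blocks are competitive with an absolute constant, where the earlier bound was $O(m^2)$. The main tool is a sharp inequality between the costs that one spectrum pays at two different addresses.

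## 1 INTRODUCTION

In rotary attention, the positional part of a score is a trigonometric sum whose frequencies belong to the architecture (Su et al., 2021). Such sums can select a position (Barbero et al., 2024), and the useful frequencies vary with the task (Wang et al., 2026; Wu et al., 2026). Anonymous (2027) turned this dependence into a resource comparison between a reusable spectrum and an oracle that redesigns $m$ frequencies for each length and address. We ask: *exactly how much does sharing a spectrum cost, and which kind of sharing creates the cost?*

The main theorem of that paper states that $m+1$ blocks are necessary and sufficient for a frozen spectrum to be constant-factor competitive, with constant $2^{20}(m+1)^2$. Its lower bound passes through a Diophantine condition involving all lengths at once. It gives no failure at a prescribed length, and it leaves open whether $m$ blocks suffice once the length is known.

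**The price at one length.** They do not suffice, and we determine the loss up to a constant factor (Theorem 1). The result holds for every block count $k\le m$, and for menus of any number of spectra from which each address picks its best. Sharing across addresses is enough to force the extra block.

The mechanism is a conflict between two addresses. If a spectrum is cheap at one address, its close returns to the target phase must occur early. An address farther from the boundary then sees one of these returns on both sides of its target, and no slope can suppress both copies.

**Frozen reuse.** The same mechanism shows that every $m$-block spectrum loses order $N^{2/[m(m+1)]}$ on some boundary task of length at most $N$. This holds for every $N$ and is sharp. With one more block, the loss is bounded independently of $m$ (Theorem 6).

Section 2 fixes the model, and Sections 3–4 state and explain the results. The appendices contain complete proofs.

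**Table 1:** Optimal worst-case amplitude ratio against the $m$-block oracle.

| Blocks | Design permission | Anonymous (2027) | This paper |
|---|---|---|---|
| $m+1$ | One spectrum for all lengths | $O(m^2)$ | $O(1)$ |
| $m$ | One spectrum for lengths up to $N$ | Unbounded for each fixed spectrum | $\Theta_m(N^{2/[m(m+1)]})$ |
| $m$ | One spectrum for length $n$ | Open | $\Theta_m(n^{2/[m(3m+1)]})$ |
| $m$ | $J$ spectra for length $n$ | Not considered | $\Theta_m(n^{2/[m((2J+1)m+1)]})$ |

## 2 THE RETRIEVAL TASK AND ITS DESIGN PERMISSIONS

**The task.** We use the supplied-address, position-only model of Anonymous (2027). A task consists of a length $n\ge2$, an address $r\in\{0,\dots,n-1\}$, and a log-reliability $h\ge\log3$. Its competitors are the displacements
$$\mathcal C_{n,r}=\{-r,\dots,n-1-r\}\setminus\{0\}.$$
We call $\ell(r)=\min\{r+1,n-r\}$ the *depth* of the address. For $t\ge1$, both $t$ and $-t$ are competitors exactly when $t<\ell(r)$.

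**Scores and cost.** A $k$-block spectrum is a vector $\theta\in\mathbb R^k$. Its scores and their amplitudes are
$$s(t)=\sum_{j=1}^k\big[a_j\cos(2\pi\theta_jt)+b_j\sin(2\pi\theta_jt)\big],\qquad A(s)=\sum_{j=1}^k\sqrt{a_j^2+b_j^2}.$$
Write $g(t)=s(0)-s(t)$ for the gap. A score *succeeds* if its leakage satisfies
$$Z(s)=\sum_{t\in\mathcal C_{n,r}}e^{-g(t)}\le e^{-h}.$$
Let $A_\theta(n,r,h)$ be the least amplitude of a successful score, or $\infty$ if there is none. The oracle cost is
$$A_{\mathrm{or},m}(n,r,h)=\inf_{\theta\in\mathbb R^m}A_\theta(n,r,h).$$

Block $j$ of a query $Q$ and key $K$ produces amplitude $\|Q_j\|\|K_j\|/\sqrt{d_{\rm head}}$, with a phase set by the query. By Cauchy–Schwarz, $A(s)\le A_{\rm QK}:=\|Q\|\|K\|/\sqrt{d_{\rm head}}$, so our lower bounds apply to every key. All our constructions have equal block amplitudes. The common key $K_j=(1,0)$ therefore realizes them with $A_{\rm QK}=A(s)$.

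**Sharing at one length.** A *menu* is a list of $J$ spectra. It is chosen with knowledge of $n$ and $h$, and each address uses its best member. The optimal competitive ratio is
$$\mathcal R_{k,m}(n,J,h)=\inf_{\theta^{1},\dots,\theta^{J}\in\mathbb R^k}\ \max_{0\le r<n}\ \frac{\min_i A_{\theta^{i}}(n,r,h)}{A_{\mathrm{or},m}(n,r,h)}.$$
The case $J=1$ allows every frequency to adapt to the length. Throughout, constants depend only on their subscripts.

## 3 THE EXACT COST OF SPECTRA SHARED AT ONE LENGTH

**Theorem 1 (Sharp price of sharing).** *Let $1\le k\le m$, and define*
$$D_0=1,\qquad D_{i+1}=\frac{2k+(2m-k+1)D_i}{k+1}.$$
*Uniformly over $n\ge2$, $J\ge1$ and $h\ge\log3$,*
$$\mathcal R_{k,m}(n,J,h)=\Theta_m(n^{\gamma}),\qquad \gamma=\frac2k-\frac2m+\frac{2}{m(m+1)D_J}.$$
*In particular,*
$$\mathcal R_{m,m}(n,J,h)=\Theta_m\Big(n^{\frac{2}{m((2J+1)m+1)}}\Big),\qquad \mathcal R_{m,m}(n,1,h)=\Theta_m\Big(n^{\frac{2}{m(3m+1)}}\Big).$$

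The lower bound permits arbitrary real frequencies and signed coefficients. Its constant does not depend on $J$, so the menu may grow with the length.

**Corollary 2 (What one extra block is worth).** *Fix $m\ge1$.*

*(a) If the whole spectrum may depend on $n$ and $h$, but not on $r$, the least block count with a bounded competitive ratio is $m+1$.*

*(b) Menus of $J(n)$ spectra with $m$ blocks can achieve a bounded ratio if and only if $J(n)=\Omega(\log n)$.*

Part (a) also determines the minimum dimension in the stable adaptive model of Anonymous (2027). Their Theorem 3 and Appendix D.4 show that $m$ fixed frequencies and the clock $1/(2(n-1))$ are constant-factor competitive under frequency errors up to $\lambda/(2(n-1))$, for each fixed $\lambda<1$. Corollary 2 excludes $m$ blocks even at zero error, so that construction has minimum total dimension.

### 3.1 Why one spectrum cannot be optimal at two depths

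**Proposition 3 (Two-address inequality).** *For each $k\ge1$ there is $c_k\in(0,1]$ with the following property. Suppose that $\theta\in\mathbb R^k$ satisfies*
$$A_\theta(n,r_1,h)\le X_1h,\qquad A_\theta(n,r_2,h)\le X_2h,\qquad X_2\le X_1<c_kn^{2/k}.$$
*Then*
$$X_1^{(k-1)/2}\,X_2^{(k+1)/2}\ \ge\ c_k\,\ell(r_1)\,n. \tag{1}$$

The two addresses may use unrelated scores. They interact only through the orbit $t\theta \bmod \mathbb Z^k$. Some phase ball of radius about $X_1^{-1/2}$ contains at least order $nX_1^{-k/2}$ orbit points. Success at $r_1$ forces their times to be at least $\ell(r_1)$ apart. Success at $r_2$ confines all these times to a window of length $O_k(X_2^{(k+1)/2}X_1^{-1/2})$. Comparing the two requirements gives (1). The confinement is the key step and is proved in Appendix B.

### 3.2 A resonant spectrum attains the trade-off

**Proposition 4 (Matching spectra).** *Let $k\ge1$, $n\ge2$ and $X\ge n^{2/(k+1)}$. There is a spectrum $\theta(n,X)\in\mathbb R^k$ such that, for every $r$ and $h$, an equal-amplitude score succeeds with amplitude $O_k(\Lambda h)$ in each of the following cases:*

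*(a) $\Lambda=n^{2/k}$;*

*(b) $\Lambda\ge X$ and $\Lambda^{(k-1)/2}X^{(k+1)/2}\ge\ell(r)\,n$.*

For $X\le n^{2/k}$ the spectrum is
$$\theta(n,X)=\Big(\frac{\eta}{q},\ \frac1q+\frac1{8qn}\Big),\qquad q=\Big\lceil \frac{X^{(k+1)/2}}{n}\Big\rceil, \tag{2}$$
where $\eta\in\mathbb R^{k-1}$ is badly approximable. The last frequency rejects displacements that are not multiples of $q$, and it acts as a slow clock on the multiples. A larger $q$ permits a smaller slope but keeps that slope usable at greater depth.

Because the two propositions match, this one-parameter family is as good as any spectrum.

**Corollary 5 (Simultaneous domination).** *For every $\theta\in\mathbb R^k$, $n$ and $h$, there is an $X$ such that $A_{\theta(n,X)}(n,r,h)=O_k\big(A_\theta(n,r,h)\big)$ at all addresses $r$ simultaneously.*

### 3.3 Where the exponent comes from

Taking the two addresses equal evaluates the denominator of the ratio (Appendix D.1):
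$$A_{\mathrm{or},m}(n,r,h)=\Theta_m\big(\Phi(r)h\big),\qquad \Phi(r)=\max\big\{n^{2/(m+1)},\,(\ell(r)n)^{1/m}\big\}. \tag{3}$$
We use this single-task estimate only as a normalization. The price of sharing comes from unequal depths.

To illustrate, take $k=m$, $J=1$ and a spectrum of the form (2). At the boundary it loses a factor of order $q^{2/(m+1)}$. At depth about $qn^{1-1/m}$ its cost reaches order $n^{2/m}h$, a loss of order $(n^{1/m}/q)^{1/m}$. The two losses balance at $n^{2/[m(3m+1)]}$. For one block, the best period is $q\approx\sqrt n$ and the ratio has order $\sqrt n$.

For a menu, (1) limits the range of depths that each member can serve. The recurrence for $D_i$ places $J$ such ranges end to end.

## 4 FROZEN REUSE WITH AND WITHOUT THE EXTRA BLOCK

We now require one spectrum to serve several lengths as well.

**Theorem 6 (Frozen spectra).** *Let $m\ge1$.*

*(a) There is $c'_m>0$ such that, for every $\theta\in\mathbb R^m$, $N\ge2$ and $h\ge\log3$, some length $2\le n\le N$ satisfies*
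$$A_\theta(n,0,h)\ \ge\ c'_m\,N^{2/[m(m+1)]}\,A_{\mathrm{or},m}(n,0,h).$$
*Conversely, one $m$-block spectrum has ratio $O_m(n^{2/[m(m+1)]})$ on every task.*

*(b) There are one $(m+1)$-block spectrum and one common key such that every task has a successful query with*
$$A_{\rm QK}\ \le\ 2^{49}\,A_{\mathrm{or},m}(n,r,h).$$

**Boundary tasks already force the loss.** Anonymous (2027) obtained the exponent in (a) for badly approximable spectra, with a constant and an onset depending on the spectrum. Other spectra were excluded through interior tasks, without a rate. Part (a) treats all spectra with one constant and uses only the address $r=0$.

**Removing the dependence on dimension.** The algebraic spectrum in the earlier construction has guaranteed Euclidean phase separation of order $t^{-1/k}$ at displacement $t$. Part (b) uses a spectrum with separation of order $\sqrt k\,t^{-1/k}$ for all $t$. We compare it with an oracle lower bound that retains its dependence on dimension.

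## 5 RELATED WORK AND SCOPE OF COMPARISON

**The closest result.** The model, the oracle and the frozen $m+1$ theorem are due to Anonymous (2027). We reuse four ideas from that paper: pairing $t$ with $-t$, cutting phase cells along the score gradient, bounding leakage by shells, and combining fast frequencies with a slow clock. At $q=1$, (2) is essentially their clock spectrum. Our contributions are the comparison between different addresses under one spectrum and the competitive ratios in Theorems 1 and 6.

**Task-dependent frequencies.** Wu et al. (2026) analyze the trade-off between the range and resolution of a single frequency. Wang et al. (2026) use a window-retrieval task to argue for head-specific frequencies. Jerad et al. (2026) study the languages recognized by fixed-precision rotary Transformers. These works concern different objectives from the worst-address amplitude ratio studied here.

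**Inherited tools.** We use Dirichlet's box principle, Blichfeldt's averaging argument and Minkowski's second theorem (see Cassels, 1959). Dick et al. (2025) relate bad approximability to separation and covering of Kronecker sequences. Lemma 9 applies the dyadic removal method of Peres and Schlag (2010), of which Moshchevitin (2007) gave a multidimensional version. Euclidean approximation constants are a classical subject (see Nowak, 2014). We prove the form we need as a tool and claim no priority for it.

## 6 DISCUSSION AND LIMITATIONS

Knowing the length lowers the exponent of the $m$-block loss from $2/[m(m+1)]$ to $2/[m(3m+1)]$. Removing the loss takes either a logarithmic menu of spectra or one more block. With that block, the spectrum can be frozen and the constant is absolute.

The results concern a single position-only head with a supplied address and exact arithmetic. They make no prediction about trained models. The constants in Theorem 1 depend on $m$, and for $k=m$ its exponent is small when $m$ is large. The constant $2^{49}$ is unoptimized and is below $2^{20}(m+1)^2$ only for $m$ above roughly $23{,}000$. Its purpose is to show that no growth with $m$ is needed. The spectrum behind it comes from an existence proof, whereas the earlier algebraic spectrum is explicit.

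## AI USE STATEMENT

An AI system produced this paper, including its proofs. The results rest on the written arguments and use no numerical experiments. They have not been checked by a proof assistant.

## A NOTATION AND ELEMENTARY REDUCTIONS

We write $|\cdot|$ for the Euclidean norm and $\equiv$ for congruence modulo $\mathbb Z^k$. Let $x_\theta(t)\in[-\frac12,\frac12)^k$ be the representative of $t\theta$, so that $|x_\theta(t)|=\operatorname{dist}(t\theta,\mathbb Z^k)$. We use
$$8\operatorname{dist}(z,\mathbb Z)^2\le1-\cos2\pi z\le2\pi^2z^2 .$$

For a fixed spectrum the successful coefficient vectors form a closed set, so a finite $A_\theta$ is attained. A successful score of amplitude $A$ has $h\le g(t)\le2A$ at every competitor.

Replacing $b$ by $-b$ mirrors a score without changing its spectrum or amplitude. When examining one score, we may therefore take its competitors to be
$$\{-(\ell-1),\dots,L\}\setminus\{0\},\qquad \ell=\ell(r),\quad L=n-\ell\ge(n-1)/2. \tag{4}$$

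Taylor's theorem in each block gives, for every $x\equiv t\theta$,
$$g(t)\le-2\pi\,b\cdot x+2\pi^2A\|x\|_\infty^2 . \tag{5}$$
Adding the bounds for $t$ and $-t$ yields
$$g(t)+g(-t)\le4\pi^2A\,|x_\theta(t)|^2 . \tag{6}$$

The next lemma is a form of the one-sided bound of Anonymous (2027, Appendix B.2). We include a proof to fix its constant.

**Lemma 7 (Cost of the long side).** *Every $\theta\in\mathbb R^k$ satisfies*
$$A_\theta(n,r,h)\ge2^{-12}\,n^{2/(k+1)}\big(h+\min\{k+1,\log n\}\big).$$

*Proof.* Consider a successful score of amplitude $A$, oriented as in (4). Put $R=(L+1)^{1/(k+1)}$, so $n^{2/(k+1)}\le2R^2$.

Suppose $R<4$. From $Le^{-2A}\le e^{-h}$ and $n\le3L$ we get $2A\ge h+\log L\ge(h+\log n)/2$. The claim follows because $n^{2/(k+1)}\le32$.

Suppose $R\ge4$, and let $G=\lfloor R/4\rfloor\ge R/8$. Split $[0,1)^k$ into $G^k$ cubes of side $1/G$. On each cube, $b\cdot x$ varies by at most $A/G$. Split the cube into $G$ slabs on which it varies by at most $A/G^2$.

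One of these $G^{k+1}$ cells contains $i\theta\bmod\mathbb Z^k$ for at least $4^{k+1}$ indices $0\le i\le L$. Subtracting the smallest index gives at least $4^{k+1}-1\ge e^{k+1}$ distinct competitors. By (5), each has gap at most $(2\pi+2\pi^2)A/G^2\le27A/G^2$. Success requires $27A/G^2\ge h+k+1$, so $A\ge n^{2/(k+1)}(h+k+1)/3456$. □

## B COMPLETE PROOF OF THE TWO-ADDRESS INEQUALITY

### B.1 Averaging over translates

Let $U\subset\mathbb R^k$ have positive volume and diameter less than one, and let $T\ge1$ be an integer. The set $U$ injects into the torus. A uniformly random translate contains $i\theta$ for an average of $T\operatorname{vol}U$ indices $0\le i<T$. Hence there are indices $0\le i_1<\dots<i_p<T$ and points $z_1,\dots,z_p\in U$ with
$$p\ge T\operatorname{vol}U,\qquad z_\nu-z_\mu\equiv(i_\nu-i_\mu)\theta . \tag{7}$$

### B.2 Close returns occur early

**Lemma 8.** *Suppose a $k$-block score of amplitude at most $Xh$ has gap at least $h$ on $\{1,\dots,L\}$. Put $w=1/(2\pi\sqrt X)$. If $1\le t\le L$ and $|x_\theta(t)|\le w/2$, then*
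$$t\le C_k\,|x_\theta(t)|\,w^{-(k+1)} .$$

*Proof.* Gaps are at most $2Xh$, so $X\ge1/2$ and $w<1/4$. Write $-b/(\pi Xh)=\beta u$, where $u$ is a unit vector and $0\le\beta\le1/\pi$. For $x\in\mathbb R^k$, put $y(x)=u\cdot x$ and $x^\perp=x-y(x)u$.

If $x\equiv t'\theta$ with $1\le t'\le L$, then (5) gives
$$|x|^2+\beta y(x)\ge2w^2 .$$
If also $|x^\perp|\le w$, then $y(x)^2+\beta y(x)\ge w^2$. Let $d_+>0$ and $-d_-<0$ be the roots of $y^2+\beta y=w^2$. They satisfy
$$d_+d_-=w^2,\qquad d_+\le w\le d_-=d_++\beta<3/5 .$$
We have shown that
$$x\equiv t'\theta,\quad 1\le t'\le L,\quad |x^\perp|\le w,\quad y(x)>-d_-\quad\Longrightarrow\quad y(x)\ge d_+ . \tag{8}$$

Apply (7) with $T=t$ to the cylinder
$$U=\{x:\ 0\le y(x)<d_-/2,\ |x^\perp|\le w/4\}.$$
Its volume is $d_-w^{k-1}/C_k$ for a constant $C_k$; when $k=1$ it is an interval. Consider the $p$ vectors
$$z_2-z_1,\quad\dots,\quad z_p-z_{p-1},\qquad x_\theta(t)-(z_p-z_1).$$
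Each represents a time in $\{1,\dots,t\}$, because $i_p-i_1\le t-1$. The first $p-1$ have $|x^\perp|\le w/2$ and $y>-d_-/2$. The last has $|x^\perp|\le w$ and $y>-w/2-d_-/2\ge-d_-$.

Thus (8) applies to all $p$ vectors. Their sum is $x_\theta(t)$, so
$$|x_\theta(t)|\ge p\,d_+\ge t\,d_+d_-w^{k-1}/C_k=t\,w^{k+1}/C_k .\qquad\square$$

The unknown slope $\beta$ cancels in the product $d_+d_-$. The conclusion therefore constrains the spectrum itself and can be applied to a different score.

### B.3 Proof of Proposition 3

Put $w_i=1/(2\pi\sqrt{X_i})$, so $w_1\le w_2<1/4$. Let $L$ be the length of the long side at $r_2$. Apply (7) to a ball of radius $w_1/4$, with $T=L+1\ge n/2$. This gives $p=\Omega_k(nw_1^k)$. If $c_k$ is small enough, the hypothesis $X_1<c_kn^{2/k}$ ensures $p\ge2$. Every positive difference $t$ of the selected indices satisfies $t\le L$ and $|x_\theta(t)|\le w_1/2$.

No such difference is smaller than $\ell(r_1)$. Otherwise both $\pm t$ would be competitors at $r_1$, and (6) would give
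$$2h\le4\pi^2X_1h\,(w_1/2)^2=h/4 .$$
Hence $i_p-i_1\ge(p-1)\ell(r_1)\ge p\,\ell(r_1)/2$.

Since $w_1\le w_2$, Lemma 8 applies to the score at $r_2$ and the time $i_p-i_1$. It gives $i_p-i_1\le C_kw_1w_2^{-(k+1)}$. Combining the three estimates,
$$\ell(r_1)\,n\,w_1^{k-1}w_2^{k+1}=O_k(1).$$
This is (1), after decreasing $c_k$ if necessary. □

## C RESONANT SPECTRA: PROOF OF PROPOSITION 4

If $X>n^{2/k}$, define $\theta(n,X)=\theta(n,n^{2/k})$; case (b) then follows from case (a). So assume $X\le n^{2/k}$.

Let $\kappa=2^{-19}$ and $\epsilon=\kappa^2$. For $k\ge2$, choose $\eta\in\mathbb R^{k-1}$ with
$$|x_\eta(j)|\ge\kappa|j|^{-1/(k-1)}\qquad(j\ne0).$$
Lemma 9 below supplies such a vector. The explicit choice $\eta_\nu=2^{\nu/k}$ also works (Anonymous, 2027, Appendix C.4). For $k=1$, omit $\eta$. Define $q$ and $\theta$ by (2), and orient the task as in (4).

### C.1 The score

In both cases $\Lambda\ge X$. Put $P=\lceil\Lambda^{(k-1)/2}\rceil$ and $Y=\Lambda/q^2$. Since $X^{k/2}\le n\le X^{(k+1)/2}$, we have $qn\le2X^{(k+1)/2}$ and $q\le2\sqrt X$. Consequently
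$$qn\le2\Lambda P,\qquad Y\ge1/4,\qquad n/(qP)\le2Y . \tag{9}$$

Set $\phi=0$ in case (a) and $\phi=\epsilon n/(\Lambda P)$ in case (b). By (9), $0\le\phi\le1/(8q)$. Consider the score
$$s(t)=\Lambda\sum_{\nu=1}^{k-1}\cos(2\pi\eta_\nu t/q)+\Lambda\cos\big(2\pi(\theta_kt+\phi)\big).$$
Write its gap as $g=g_{\rm f}+g_0$, where $g_{\rm f}\ge0$ comes from the first $k-1$ blocks. We will prove
$$g(t)\ge2\epsilon\ \text{ at every competitor},\qquad Z(s)=O_k(1). \tag{10}$$
Given (10), we have $Z(\lambda s)\le e^{-2\epsilon(\lambda-1)}Z(s)$ for $\lambda\ge1$. Some $\lambda=O_k(h)$ therefore succeeds, with amplitude $k\lambda\Lambda$, as required.

### C.2 The first $k-1$ blocks

Write $t=qj+i$ with $-q/2<i\le q/2$. A *run* is a set of at most $P$ consecutive values of $j$. We claim that
$$g_{\rm f}(qj)\ge8\epsilon\quad(0<|j|<P),\qquad \sum_{j\in I}e^{-g_{\rm f}(qj+i)}=O_k(1)\quad\text{for every run }I\text{ and every }i. \tag{11}$$

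For $k=1$ we have $P=1$, and both statements are immediate. For $k\ge2$, the condition $0<|j|<P$ gives $|j|<\Lambda^{(k-1)/2}$, so $\sqrt\Lambda\,|x_\eta(j)|\ge\kappa$. This proves the first statement.

It also shows that the centred representatives of $j\eta+i\eta/q$, for $j\in I$, become $\kappa$-separated after multiplication by $\sqrt\Lambda$. The sum of $e^{-8|x|^2}$ over a $\kappa$-separated subset of $\mathbb R^{k-1}$ is $O_k(1)$, since each unit cube holds $O_k(1)$ of its points. This proves the second statement.

### C.3 Displacements not divisible by $q$

For $i\ne0$, the phase $\theta_kt+\phi$ is congruent to $i/q+t/(8qn)+\phi$. Its distance from $\mathbb Z$ is at least $(|i|-\frac14)/q\ge3|i|/(4q)$. Therefore
$$g_0(t)\ge\Lambda\Big(\frac{9i^2}{2q^2}-2\pi^2\phi^2\Big)\ge4Yi^2\ge1 .$$

Each residue class of competitors is covered by at most $n/(qP)+2\le2Y+2$ runs. By (11), these displacements contribute at most
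$$O_k(1)\,(Y+1)\sum_{i\ge1}e^{-4Yi^2}$$
to the leakage. This is $O_k(1)$ because $Y\ge1/4$.

### C.4 Multiples of $q$

For $t=qj$, put $z=j/(8n)$, so $|z|\le1/8$. Then
$$g_0(qj)=2\Lambda\sin(\pi z)\sin\big(\pi(z+2\phi)\big).$$

*Case (a).* Here $n^2/\Lambda=\Lambda^{k-1}\le P^2$, so
$$g_0(qj)\ge8\Lambda z^2\ge(j/P)^2/8 .$$
The total gap is at least $8\epsilon$ for $0<|j|<P$ by (11), and at least $1/8$ for $|j|\ge P$. Summing over consecutive runs bounds the leakage by $O_k(1)\sum_{\nu\ge0}e^{-\nu^2/8}$.

*Case (b), $j>0$.* Since $z+2\phi\le3/8$ and $\sin\pi y\ge2y$ on $[0,\frac12]$,
$$g_0(qj)\ge16\Lambda z\phi=2\epsilon j/P .$$
Together with (11), this gives a gap of at least $2\epsilon$. Summing over runs bounds the leakage by $O_k(1)\sum_{\nu\ge0}e^{-2\epsilon\nu}$.

*Case (b), $j<0$.* The hypothesis gives $\ell\le qP$, so every negative competitor has $|j|<P$. Moreover,
$$g_0(qj)\ge-4\pi^2\Lambda|z|\phi=-\frac{\pi^2}{2}\,\epsilon\,\frac{|j|}{P}>-5\epsilon .$$
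By (11), the total gap is at least $3\epsilon$. These competitors form one run, so their leakage is $O_k(1)$.

This proves (10) and the proposition. □

## D MENUS: PROOF OF THEOREM 1

### D.1 Normalization and domination

*Proof of (3).* For the upper bound, apply Proposition 4(b) with $k=m$ and $X=\Lambda=\Phi(r)$.

For the lower bound, let $X=A_\theta(n,r,h)/h$ with $\theta\in\mathbb R^m$. Lemma 7 gives $X\ge2^{-12}n^{2/(m+1)}$. If $X\ge c_mn^{2/m}$, then $X\ge c_m(\ell(r)n)^{1/m}$. Otherwise, Proposition 3 with $r_1=r_2=r$ gives $X^m\ge c_m\ell(r)n$. □

*Proof of Corollary 5.* Put $X_r=A_\theta(n,r,h)/h$; we may assume that some $X_r$ is finite. Let $B=\max\{2^{12},1/c_k\}$ and $X=B\min_rX_r$. Lemma 7 gives $X\ge n^{2/(k+1)}$.

If $X_r\ge c_kn^{2/k}$, use Proposition 4(a). Otherwise, apply Proposition 3 with $r_1=r$ and with $r_2$ a minimizing address. It shows that $\Lambda=BX_r$ satisfies the hypothesis of Proposition 4(b). □

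### D.2 Logarithmic coordinates

Define
$$V=\frac{2\log n}{m(m+1)},\qquad v(r)=\log\frac{n^{2/m}}{\Phi(r)}=\min\Big\{V,\ \frac1m\log\frac{n}{\ell(r)}\Big\}.$$
Then
$$\ell(r)\,n\le n^2e^{-mv(r)},\quad\text{with equality when }v(r)<V. \tag{12}$$
As the depth runs from $1$ to $\lceil n/2\rceil$, the value of $v$ falls from $V$ to at most $\log2$, in steps of at most $\log2$. Hence every interval $[\tau,\tau+1)$ with $0\le\tau\le V$ contains some $v(r)$.

For real $z$, put
$$X_z(v)=n^{2/k}e^{z-v},\qquad f_z(v)=\frac{2kz+(2m-k+1)v}{k+1}.$$
By (3), paying $X_z(v(r))h$ at address $r$ corresponds to a ratio $\Theta_m(n^{2/k-2/m}e^z)$. We must therefore show that the best achievable $z$ is $V/D_J+O_m(1)$.

Direct substitution gives
$$X_z(v)^{(k-1)/2}X_z(v')^{(k+1)/2}=n^2e^{-mv}\exp\Big(\frac{k+1}{2}\big(f_z(v)-v'\big)\Big). \tag{13}$$
The function $f_z$ is strictly increasing, $f_z(D_iz)=D_{i+1}z$, and $D_{i+1}\ge D_i+1$.

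### D.3 Upper bound

Let $z=V/D_J$, and take the menu
$$\theta^i=\theta\big(n,X_z(D_iz)\big),\qquad 1\le i\le J .$$
These parameters are admissible, since $X_z(D_iz)\ge n^{2/k}e^{-V}\ge n^{2/(k+1)}$ for $k\le m$.

Fix an address and write $v=v(r)$. If $v\le z$, then $X_z(v)\ge n^{2/k}$, and Proposition 4(a) applies to any member.

Otherwise $D_{i-1}z<v\le D_iz$ for some $1\le i\le J$. Then $X_z(v)\ge X_z(D_iz)$ and $f_z(v)\ge D_iz$. By (12) and (13), Proposition 4(b) applies to $\theta^i$ with $\Lambda=X_z(v)$.

In both cases the cost is $O_k(X_z(v)h)$.

### D.4 Lower bound

Take a menu with finite ratio, and assign each address to its cheapest member. Let $z$ be the least number such that every address has cost at most $X_z(v(r))h$. At a central address, (3) with $k$ in place of $m$ gives cost $\Omega_k(n^{2/k}h)$. Hence $z\ge-O_m(1)$.

Put $\bar z=z+B_m$, where the constant $B_m$ is large enough that $\bar z\ge1$ and $B_m\ge m+\log(1/c_k)$.

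Suppose that $r$ and $r'$ are assigned to the same member and $\bar z\le v(r)<v(r')$. Then
$$X_z(v(r'))<X_z(v(r))\le e^{-B_m}n^{2/k}<c_kn^{2/k},$$
so Proposition 3 applies with $r_1=r$ and $r_2=r'$. Since $v(r)<V$, equality holds in (12) at $r$. Equation (13) now gives
$$v(r')\le f_z(v(r))+\log(1/c_k)\le f_{\bar z}\big(v(r)-1\big). \tag{14}$$
The last step uses $2k/(k+1)\ge1$ and $(2m-k+1)/(k+1)\le m$.

Assume for contradiction that $D_J\bar z\le V$. Choose addresses $r_0,\dots,r_J$ with
$$D_i\bar z\le v(r_i)<D_i\bar z+1 .$$
Two of them, $r_i$ and $r_{i'}$ with $i<i'$, are assigned to the same member. They satisfy $\bar z\le v(r_i)<D_{i+1}\bar z\le v(r_{i'})$. But (14) gives
$$v(r_{i'})\le f_{\bar z}\big(v(r_i)-1\big)<f_{\bar z}(D_i\bar z)=D_{i+1}\bar z ,$$
a contradiction. Thus $z>V/D_J-B_m$, with $B_m$ independent of $J$. Theorem 1 follows. □

*Proof of Corollary 2.* For $J=1$, the exponent $\gamma$ is positive whenever $k\le m$. Theorem 6(b) gives sufficiency for $k=m+1$, which proves (a). For $k=m$ we have $\gamma\log n=\Theta_m((\log n)/J)$, which proves (b). □

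## E FROZEN SPECTRA: PROOF OF THEOREM 6

### E.1 Failure within every horizon

Let $G=\lfloor(N-1)^{1/m}\rfloor$, so $2G\ge G+1\ge N^{1/m}$. Two of the points $i\theta\bmod\mathbb Z^m$, $0\le i\le G^m$, lie in the same cube of side $1/G$. Their difference gives $1\le t\le N-1$ with
$$|x_\theta(t)|\le2\sqrt m\,N^{-1/m}.$$

Take $n=t+1$ and $X=A_\theta(n,0,h)/h$, which we may assume finite. Put $w=1/(2\pi\sqrt X)$. If $|x_\theta(t)|>w/2$, then $X=\Omega_m(N^{2/m})$. Otherwise Lemma 8 gives $X^{(m+1)/2}=\Omega_m(nN^{1/m})$. Since $n\le N$, both cases imply
$$X=\Omega_m\big(n^{2/(m+1)}N^{2/[m(m+1)]}\big).$$
By (3), $A_{\mathrm{or},m}(n,0,h)=O_m(n^{2/(m+1)}h)$. This proves the lower bound in (a).

### E.2 Euclidean separation with an absolute constant

We use Minkowski's second theorem in the following form. For a lattice of covolume one in $\mathbb R^d$ and a symmetric convex body $\mathcal K$, the successive minima satisfy $\lambda_1\cdots\lambda_d\operatorname{vol}\mathcal K\le2^d$.

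**Lemma 9.** *Let $\kappa=2^{-19}$. For every $k\ge1$ there is $\theta\in\mathbb R^k$ such that $|x_\theta(t)|\ge\kappa\sqrt k\,t^{-1/k}$ for all integers $t\ge1$.*

*Proof.* Use the norm $\|x\|=|x|/\sqrt k$. A cube of side $\sigma$ has diameter $\sigma$. A ball of radius $\rho$ has volume at least $(2\rho)^k$ and at most $(\sqrt{2\pi e}\,\rho)^k\le(5\rho)^k$. Set
$$\delta=2^{-18},\qquad T_i=2^i,\qquad \rho_i=\delta2^{-\lceil i/k\rceil},\qquad\sigma_i=\rho_i/T_i,\qquad \xi=5(250\delta)^k .$$
Then $(\delta/2)^k\le T_i\rho_i^k\le\delta^k$.

For $i\ge1$, call $\theta$ *$i$-bad* if $\|t\theta-p\|<\rho_i$ for some $p\in\mathbb Z^k$ and some integer $T_{i-1}\le t<T_i$. Let $E_i$ be the union of the half-open dyadic cubes of side $\sigma_i$ in $[0,1)^k$ that contain an $i$-bad point. Every $\theta\in E_i$ satisfies
$$\|t\theta-p\|<2\rho_i\quad\text{for some }p\in\mathbb Z^k,\ T_{i-1}\le t<T_i . \tag{15}$$
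Put $S_i=[0,1)^k\setminus(E_1\cup\dots\cup E_i)$, a union of dyadic cubes of side $\sigma_i$.

*Step 1: each level removes little.* We show that for every $i\ge1$ there is $j\ge0$ with
$$i-21k^2\le j<i,\qquad \operatorname{vol}(S_j\cap E_i)\le\xi\operatorname{vol}S_j . \tag{16}$$

Multiplication by $t$ preserves volume on the torus. Hence (15) gives $\operatorname{vol}E_i\le T_i(10\rho_i)^k\le\xi$, and $j=0$ works when $i\le21k^2$.

For larger $i$, let $j=i-20k-1\ge k^2$ and $M=2^{20k}$, so that $T_{i-1}=MT_j$. Fix a dyadic cube $W\subset S_j$ of side $\sigma_j$ and a point $\theta_0\in W$. Define
$$\Gamma=\{(t,t\theta_0-p):t\in\mathbb Z,\ p\in\mathbb Z^k\},\qquad \mathcal K=\{(t,x):|t|<T_j,\ \|x\|<\rho_j\}.$$
The lattice $\Gamma$ has covolume one and no nonzero point in $\mathcal K$. For $t\ne0$, this holds because $\theta_0$ is not bad at any level up to $j$. For $t=0$, it holds because $\|p\|\ge k^{-1/2}>\rho_j$ when $p\ne0$.

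Since $\operatorname{vol}\mathcal K\ge2T_j(2\rho_j)^k\ge2\delta^k$, Minkowski's theorem gives $\lambda_{k+1}\le2^{19k}$. Round coordinates with respect to $k+1$ independent lattice vectors attaining the minima. This places every point of $\mathbb R^{k+1}$ within $\mathcal K$-distance $\frac{k+1}{2}2^{19k}<M$ of $\Gamma$. So $\Gamma$ has a measurable fundamental domain inside $M\mathcal K$, and
$$\#(\Gamma\cap4M\mathcal K)\le\operatorname{vol}(5M\mathcal K)\le(5M)^{k+1}\,2T_j\,(5\rho_j)^k .$$

If $(t,p)$ witnesses (15) for a point of $W$, then $t<2MT_j$ and
$$\|t\theta_0-p\|<2\rho_i+2MT_j\sigma_j\le4M\rho_j .$$
The pair therefore gives a point of $\Gamma\cap4M\mathcal K$. Each pair witnesses a set of volume at most $(10\rho_i/(MT_j))^k$. Multiplying by the number of pairs,
$$\operatorname{vol}(W\cap E_i)\le10MT_j\,(250\rho_i)^k\sigma_j^k=5T_i(250\rho_i)^k\operatorname{vol}W\le\xi\operatorname{vol}W .$$
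Summing over $W$ proves (16).

*Step 2: some point survives.* We prove by induction that $\operatorname{vol}S_i\ge(1-2\xi)\operatorname{vol}S_{i-1}$. Note that $84k^2\xi\le420k^22^{-10k}\le1$. With $j$ as in (16), the earlier cases give
$$\operatorname{vol}S_{i-1}\ge(1-2\xi)^{21k^2}\operatorname{vol}S_j\ge\tfrac12\operatorname{vol}S_j .$$
Hence $\operatorname{vol}(S_{i-1}\cap E_i)\le\xi\operatorname{vol}S_j\le2\xi\operatorname{vol}S_{i-1}$, which completes the induction.

The points of $[0,1]^k$ that are not bad at any level up to $i$ form a compact set containing $S_i\neq\emptyset$. These sets are nested, so some $\theta$ is never bad. For $T_{i-1}\le t<T_i$, it satisfies
$$\|x_\theta(t)\|\ge\rho_i\ge(\delta/2)\,T_{i-1}^{-1/k}\ge\kappa t^{-1/k}.\qquad\square$$

### E.3 The frozen upper bounds

Take $\theta\in\mathbb R^k$ from Lemma 9, and let $s(t)=\frac Ak\sum_j\cos(2\pi\theta_jt)$. Put
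$$\Delta=\kappa\sqrt k\,n^{-1/k},\qquad H=8\kappa^2An^{-2/k}.$$
The points $x_\theta(t)$, for $t\in\mathcal C_{n,r}\cup\{0\}$, are $\Delta$-separated. Their gaps satisfy $g(t)\ge H|x_\theta(t)|^2/\Delta^2$.

By comparing volumes, the shell $i\Delta\le|x|<(i+1)\Delta$ contains at most $(2i+3)^k\le5^{ik}$ of these points for each $i\ge1$. Therefore
$$Z(s)\le\min\Big\{ne^{-H},\ \sum_{i\ge1}\big(5^ke^{-H}\big)^i\Big\}.$$
The first bound is at most $e^{-h}$ when $H\ge h+\log n$, and the second is at most $e^{-h}$ when $H\ge h+3k$. Every task is thus solved with
$$A_{\rm QK}=A\le2^{37}\,n^{2/k}\big(h+\min\{k,\log n\}\big). \tag{17}$$

Lemma 7, applied to $m$ blocks, gives
$$A_{\mathrm{or},m}(n,r,h)\ge2^{-12}n^{2/(m+1)}\big(h+\min\{m+1,\log n\}\big).$$
Dividing (17) by this bound with $k=m+1$ proves part (b). Dividing with $k=m$ gives ratio at most $2^{49}n^{2/[m(m+1)]}$, which completes part (a). □

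## F PROOF DEPENDENCIES AND REMAINING QUESTIONS

Lemmas 7, 8 and 9 are proved independently of one another. Proposition 3 uses Lemma 8, and Proposition 4 uses Lemma 9 only to supply $\eta$. Theorem 1 follows from these two propositions and Lemma 7. Theorem 6 follows from the three lemmas and (3). The clock theorem of Anonymous (2027) is needed only for the remark on frequency errors after Corollary 2.

That paper lists a third open question, the optimal cost as the frequency error approaches its critical radius, which we do not address. We also leave open the sharp ratio for a menu that must serve all lengths up to a horizon, and whether an algebraic spectrum can achieve the absolute constant in Theorem 6(b).
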